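# Hadamard Patterns: The Rate–Noise Tradeoff of the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—Of the sign patterns that Mishali and Eldar examined for the modulated wideband converter, Hadamard rows are the only ones for which their conditioning bound is void. We ask what these patterns actually cost, and determine the answer up to subpolynomial factors. With patterns of length $M$ and $m=M^\nu$ channels, a random signal with polynomially fewer than $m$ active bands can be recovered when the signal-to-noise ratio exceeds $M^{E(\nu)}$, where $E$ is an explicit function. Below this ratio, every choice of rows and every decoder fail. The penalty $E(\nu)$ vanishes exactly when $\nu\ge 1/\ln2-1\approx0.443$. We also locate the threshold for the expected restricted isometry property, and find a range in which this property holds although stable recovery is impossible.

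*Index Terms*—Compressed sensing, expected restricted isometry property, modulated wideband converter, Riesz products, Walsh–Hadamard sequences.

## I. INTRODUCTION

The modulated wideband converter (MWC) samples a multiband signal below the Nyquist rate by mixing it with $m$ periodic sign patterns of length $M$ [2]. Mishali and Eldar [1] introduced the expected restricted isometry property (ExRIP) in order to compare families of patterns. For length about 512 and 80 channels, maximal, Gold and random sequences satisfy it with guaranteed probability above $0.92$. For Hadamard sequences the guarantee is zero.

Hadamard patterns are nevertheless attractive: they are orthogonal, and each is a product of outputs of one binary counter. A void bound also leaves much undecided. The fault could lie with the bound, with the rows that were chosen, or with the whole family.

In this paper, we determine how many channels and how much signal-to-noise ratio (SNR) the best Hadamard converter needs. Section II sets up the problem. Section III shows that known guarantees, applied to this system, call for about $M^{0.585}$ channels or more when few bands are active. Our main result, in Section IV, is the exact tradeoff between the channel exponent and the SNR exponent. Hadamard patterns work with any polynomial number of channels, provided it exceeds the sparsity by a power of $M$. Below $M^{0.443}$ channels they pay a polynomial price in SNR, which does not depend on the sparsity. Section V contains the proofs.

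## II. THE CONVERTER WITH HADAMARD PATTERNS

### A. Sensing

As in [1], the sensing matrix is $\mathbf\Phi=\mathbf{SF}/\sqrt{mM}$, where $\mathbf S$ is an $m\times M$ sign matrix and $\mathbf F$ is the DFT matrix with unimodular entries. Let $M=2^n$. The rows of the Sylvester–Hadamard matrix are the patterns $t\mapsto(-1)^{\sum_jw_jt_j}$, where $w\in\{0,1\}^n$ and $t_0,\dots,t_{n-1}$ are the binary digits of $t$. We let $\mathbf S$ consist of $m$ distinct rows, indexed by a set $R$.

Put $\theta_j(k)=2\pi2^jk/M$. Summing over the digits of $t$ gives $\mathbf\Phi_{wk}=a(w,k)/\sqrt m$, where
$$a(w,k)=\prod_{j=0}^{n-1}\frac{1+(-1)^{w_j}e^{-i\theta_j(k)}}{\sqrt2},\qquad X(w,k):=|a(w,k)|^2=\prod_{j=0}^{n-1}\bigl(1+(-1)^{w_j}\cos\theta_j(k)\bigr).\tag1$$
The matrix $a/\sqrt M$ is unitary. We write $\operatorname{av}$ for the uniform average over the indicated indices, and $\mathbf\Phi_k$ for the $k$th column.

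### B. Reconstruction

We use the random signal model of [1], with a single measurement vector:
$$\mathbf u=\sum_{i=1}^K\xi_i\mathbf e_{k_i},\qquad \mathbf v=\mathbf{\Phi u}+\sigma\mathbf z .$$
The locations $k_i$ are distinct and uniformly random, and $\mathbf z$ is standard complex Gaussian. The amplitudes $\xi_i$ are independent copies of a fixed symmetric subgaussian variable with $\mathbb E|\xi|^2=1$ and $\mathbb P(|\xi|\le t)=O(t)$. Real and complex normal, uniform and Bernoulli amplitudes all qualify.

The best possible normalized error is
$$\operatorname{mmse}(\mathbf S)=\tfrac1K\,\mathbb E\|\mathbf u-\mathbb E[\mathbf u\mid\mathbf v]\|^2\in[0,1].$$
We let $n\to\infty$ with
$$m=M^{\nu+o(1)},\qquad K=M^{\kappa+o(1)},\qquad\sigma^{-2}=M^{\rho+o(1)},\tag2$$
where $0<\nu<1$, $0\le\kappa<1$ and $\rho\in\mathbb R$. Bounded $K$ is allowed. For independent random signs in place of Hadamard rows, any $\kappa<\nu$ and $\rho>0$ give vanishing error [5].

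## III. APPLYING KNOWN RECOVERY GUARANTEES

The available bounds are governed by the second moment of $X$, which is
$$\operatorname{av}_{w,k}X^2=\operatorname{av}_k\prod_{j}\frac{3+\cos2\theta_j(k)}2=2\left(\tfrac32\right)^{n-1}\asymp M^{0.585}.\tag3$$
Indeed, the last factor equals 2, and no nontrivial signed sum of $2,4,\dots,2^{n-1}$ vanishes modulo $M$.

### A. The ExRIP Bound

The failure probability in [1, Th. 2] contains the term $C_KM\beta(\mathbf S)$. Here $C_K\ge1/K$, and Parseval's identity gives $M\beta(\mathbf S)=\operatorname{av}_k\|\mathbf\Phi_k\|^4$. For random rows the mean of this term is at least (3) divided by $mK$. The averaged bound is therefore informative only when $mK\gtrsim M^{0.585}$.

### B. Coherence-based Guarantees

The theory of Candès and Plan [3] requires $m\gtrsim K\max X$, and here $\max X=M$. Krahmer and Ward [4, Th. 5.2] sample and weight the rows nonuniformly, and obtain the RIP. They replace $\max X$ by $\operatorname{av}_w\max_kX$, which is at least (3). Sharper structured results exist for Walsh sampling of signals that are sparse in wavelets [6], but they concern a different sparsity basis. None of these results excludes recovery with fewer channels.

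TABLE I: Channel requirements for Hadamard patterns, up to subpolynomial factors

| Source | Property | Requirement | Converse |
|---|---|---|---|
| [1], averaged | ExRIP | $mK\gtrsim M^{0.585}$ | none |
| [3] | recovery | void | none |
| [4] | RIP, weighted rows | at least $KM^{0.585}$ | none |
| Theorem 2 | ExRIP | $mK>M^{0.443}$ | random rows |
| Theorem 1 | recovery, no SNR penalty | $m>\max(K,M^{0.443})$ | all rows and decoders |
| Theorem 1 | recovery at SNR $M^{E(\nu)}$ | $m>K$ | all rows and decoders |

## IV. CONDITIONING WITH HADAMARD PATTERNS

### A. The Noise Exponent

For $s>0$ define
$$\lambda_s(\theta)=\frac{(1+\cos\theta)^s+(1-\cos\theta)^s}2,\qquad\Lambda(s)=\frac1{2\pi}\int_0^{2\pi}\log_2\lambda_s(\theta)\,d\theta .$$
The function $\Lambda$ is smooth and strictly convex. It satisfies $\Lambda(0^+)=\Lambda(1)=0$, $\Lambda'(0^+)=-1$, and
$$\nu_*:=\Lambda'(1)=\frac1{2\pi}\int_0^{2\pi}(1+\cos\theta)\log_2(1+\cos\theta)\,d\theta=\frac1{\ln2}-1 .$$

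*Definition 1:* The noise exponent is
$$E(\nu)=\max_{0<s\le1}\Bigl\{\nu-\frac{\nu+\Lambda(s)}s\Bigr\}.\tag4$$

The function $r(s)=s\Lambda'(s)-\Lambda(s)$ increases from $0$ to $\nu_*$ on $(0,1]$, and the derivative of $(\nu+\Lambda(s))/s$ is $(r(s)-\nu)/s^2$. Hence $E(\nu)=0$ for $\nu\ge\nu_*$. For smaller $\nu$ it is positive, and
$$E(\nu)=\nu-\Lambda'(s)\quad\text{where } r(s)=\nu.\tag5$$
For example, $E(0^+)=1$, and $s=1/2$ gives $E(0.225)\approx0.092$.

*Theorem 1:* Assume (2).

(a) If $\kappa<\nu$ and $\rho>E(\nu)$, then there is a choice of $m$ Hadamard rows with $\operatorname{mmse}(\mathbf S)\to0$.

(b) If $\kappa>\nu$ or $\rho<E(\nu)$, then $\operatorname{mmse}(\mathbf S)\to1$ for every choice of $m$ Hadamard rows.

The critical number of channels is $M^{\nu_*}=(e/2)^n$. Above it, a typical band is spread over many channels. Below it, the energy of a typical band is concentrated in very few channels and totals at most $M^{-E(\nu)+o(1)}$. Part (b) uses only the magnitudes (1), so it remains true if the patterns are cyclically delayed.

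### B. The ExRIP

Recall from [1] that $\mathbf\Phi$ has the ExRIP with probability $p$ if $\|\mathbf{\Phi u}\|^2/\|\mathbf u\|^2$ lies in $[1-\delta_K,1+\delta_K]$ with probability at least $p$.

*Theorem 2:* Assume (2), and let $R$ be a uniformly random set of $m$ rows. Then $\|\mathbf{\Phi u}\|^2/\|\mathbf u\|^2$ tends in probability to $1$ if $\nu+\kappa>\nu_*$, and to $0$ if $\nu+\kappa<\nu_*$. If $\kappa=0$ and $\nu<\nu_*$, it tends to $0$ for every choice of rows.

The last paragraph of [1] notes that further steps are needed to pass from the ExRIP to recovery. For Hadamard patterns, stable recovery need not follow at all. Take $K=M^{0.2}$ and $m=M^{0.3}$. Almost every row set has the ExRIP with $p\to1$ for any fixed $\delta_K>0$, and there are far more channels than bands. Yet $E(0.3)>0$, so at subpolynomial SNR no decoder improves asymptotically on the estimate zero. The norm of $\mathbf{\Phi u}$ is carried by a vanishing fraction of the active bands.

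### C. Origin of the Arguments

Each row of (1) is a Riesz product. The row $w=(1,\dots,1)$ gives the Thue–Morse measure, whose almost-everywhere exponent $-1$ corresponds to $E(0^+)=1$; see [7]. The averaging in Lemma 1 below is the one familiar from $g$-measures [8]. Formula (4) has the form of the free energy of Derrida's random energy model [9], and $\nu_*$ is a mutual information rate, as in channel resolvability [10]. Our decoder for few channels borrows the singleton test of sparse Fourier algorithms [11], and its last step adapts the area argument of coding theory [12].

Theorem 1 makes no assertion on the boundaries $\rho=E(\nu)$ and $\kappa=\nu$. For $\nu\le\nu_*$ our proof uses posterior probabilities, and we do not claim an efficient decoder.

## V. PROOFS

Throughout, $n$ is large. The letter $c$ denotes positive constants that depend only on the fixed parameters. An event is *negligible* if its probability is $e^{-\Omega(n^2)}$. By symmetry, we may write $\xi_i=\varepsilon_i\xi_i'$ with independent uniform signs $\varepsilon_i$. We also put
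$$y(w)=\sqrt m\,v_w=Y(w)+\zeta_w,\qquad Y(w)=\sum_ku_ka(w,k),$$
so that the noise $\zeta_w$ has variance $M^{\nu-\rho+o(1)}$.

### A. Structure of the Sensing Matrix

Let $Z_s(k)=\prod_j\lambda_s(\theta_j(k))$. Write $w^j$ for $w$ with its $j$th bit flipped.

*Lemma 1:* (i) For every $s>0$, the matrix $\pi_s(w,k)=X(w,k)^s/(MZ_s(k))$ is doubly stochastic.

(ii) If $k\ne k'$, there is a $j$ such that, for every $w$, the vectors $(a(w,k),a(w^j,k))$ and $(a(w,k'),a(w^j,k'))$ are orthogonal.

*Proof:* (i) The sum over $w$ factorizes and equals one. For fixed $w$ we have $M\pi_s=\prod_j\varphi_j(\theta_j(k))$, where $\varphi_j(\theta)+\varphi_j(\theta+\pi)=2$. Adding $M/2$ to $k$ adds $\pi$ to $\theta_0$ and fixes the other angles modulo $2\pi$. The factor $\varphi_0$ can therefore be dropped from the average over $k$. Adding $M/4$ then removes $\varphi_1$, and so on.

(ii) Choose $j$ with $2^j(k-k')\equiv M/2\pmod M$. With $\theta=\theta_j(k)$, the two vectors are multiples of $(1\pm e^{-i\theta},1\mp e^{-i\theta})$ and $(1\mp e^{-i\theta},1\pm e^{-i\theta})$. These are orthogonal. ∎

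*Lemma 2:* Fix $0<s\le1$ and $\delta>0$. All but $M^{1-c}$ columns $k$ satisfy
$$|\log_MZ_s(k)-\Lambda(s)|\le\delta,\qquad\sum_{w:\ |\log_MX(w,k)-\Lambda'(s)|\le\delta}\pi_s(w,k)\ge1-O(1/n).\tag6$$

*Proof:* Let $f$ be Lipschitz and $2\pi$-periodic, with mean $\bar f$, and let $k$ be uniform. The angle $\theta_j(k)$ is uniform on a grid of $2^{n-j}$ points, so $\sum_jf(\theta_j(k))$ has expectation $n\bar f+O(1)$. Changing digit $i$ of $k$ moves $\theta_j$ by $2\pi2^{i+j-n}$ if $i+j<n$, and by a multiple of $2\pi$ otherwise. It therefore changes the sum by $O(1)$. By McDiarmid's inequality, the sum is within $\delta n/2$ of $n\bar f$ except with probability $M^{-c}$. Uniform approximation extends this conclusion to continuous $f$.

Apply it to $\log_2\lambda_s$ and to $g_s=\partial_s\log_2\lambda_s$. Both are continuous in $\theta$, since $\lambda_s\ge1/2$. The first gives the first claim. Under $\pi_s(\cdot,k)$ the bits of $w$ are independent, and $\log_2X$ has mean $\sum_jg_s(\theta_j(k))$. Its variance is $O(n)$, because $x^s\log^2x$ is bounded on $[0,2]$. Chebyshev's inequality gives the second claim. ∎

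We call the columns satisfying (6) *typical*. Since $Z_1=1$, the case $s=1$ yields
$$t(b):=\operatorname{av}_{w,k}X\,\mathbf 1\{X>M^b\}\longrightarrow\begin{cases}0,&b>\nu_*,\\1,&b<\nu_*.\end{cases}\tag7$$

### B. Proof of Theorem 1(b)

*Lemma 3:* For every $\epsilon>0$ and every choice of rows, all but $M^{1-c}$ columns satisfy $\|\mathbf\Phi_k\|^2\le M^{-E(\nu)+\epsilon}$.

*Proof:* Let $s$ attain the maximum in (4). Since $s\le1$,
$$(m\|\mathbf\Phi_k\|^2)^s\le\sum_{w\in R}X(w,k)^s.$$
Lemma 1(i) now gives $\operatorname{av}_k(m\|\mathbf\Phi_k\|^2)^s/Z_s(k)\le m$. By Markov's inequality and (6), all but $M^{1-c}$ columns have $(m\|\mathbf\Phi_k\|^2)^s\le mM^{\Lambda(s)+2\delta}$. Take $\delta=s\epsilon/3$. ∎

Reveal $\mathcal G=(k_i,\xi_i')_{i\le K}$ to the decoder, and let $\bar\varepsilon_i=\mathbb E[\varepsilon_i\mid\mathbf v,\mathcal G]$. Then
$$\operatorname{mmse}(\mathbf S)\ge1-\frac1K\sum_i\mathbb E|\xi_i|^2\bar\varepsilon_i^{\,2}.$$
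By the Cauchy–Schwarz inequality, it suffices to prove that $\frac1K\sum_i\mathbb E\bar\varepsilon_i^{\,2}\to0$. For each value of $\mathcal G$, Pinsker's inequality bounds the conditional mean of $\bar\varepsilon_i^{\,2}$ by twice the mutual information between $\varepsilon_i$ and $\mathbf v$.

Suppose that $\rho<E(\nu)$. Revealing the other signs can only increase this information, which is therefore at most $|\xi_i|^2\|\mathbf\Phi_{k_i}\|^2/\sigma^2$. By Lemma 3 this bound tends to zero in probability. Since $|\bar\varepsilon_i|\le1$, the claim follows.

Suppose that $\kappa>\nu$. The signs are independent and $\mathbb E\|\mathbf{\Phi u}\|^2=K$, so
$$\sum_iI(\varepsilon_i;\mathbf v\mid\mathcal G)\le I(\mathbf u;\mathbf v)\le m\ln\Bigl(1+\frac K{m\sigma^2}\Bigr)=O(mn)=o(K).\qquad∎$$

### C. Proof of Theorem 1(a) for $\nu>\nu_*$

Choose $\max\{\nu_*,\kappa,\nu-\rho\}<b'<b<\nu$, and let $L=M^b$. Write $[z]$ for the projection of $z\in\mathbb C$ onto the disc of radius $\sqrt L$. Put each row in a set $R_0$ independently with probability $m/(2M)$, and define the clipped correlations
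$$\tilde u_k=\frac2m\sum_{w\in R_0}\overline{[a(w,k)]}\,[y(w)].$$

Condition on $\mathbf u$. The contributions of different $w$ are independent and bounded by $2L/m$, and their variances sum to at most $2L/m$. By Bernstein's inequality, outside a negligible event every $\tilde u_k$ is within $n\sqrt{L/m}$ of its conditional mean. This mean is $\operatorname{av}_w\overline{[a(w,k)]}\,\bar Y(w)$, where $\bar Y(w)=\mathbb E_\zeta[Y(w)+\zeta_w]$ is the mean of the clipped observation.

Since $|\bar Y|\le\sqrt L$, removing the clipping from $a(w,k)$ changes the mean by at most
$$t_k=\operatorname{av}_wX(w,k)\mathbf 1\{X(w,k)>L\}.$$
By unitarity,
$$\operatorname{av}_w\overline{a(w,k)}\,\bar Y(w)=u_k+d_k,\qquad\|\mathbf d\|^2=\operatorname{av}_w|\bar Y-Y|^2.$$

To bound $\mathbf d$, split $Y=Y_1+Y_2$, where $Y_1$ contains the terms with $X(w,k)\le M^{b'}$. Then
$$|\bar Y-Y|\le\mathbb E_\zeta\bigl(|Y+\zeta|-\sqrt L\bigr)_+\le|Y_2|+\frac{|Y_1|^2}{\sqrt L}+\mathbb E\bigl(|\zeta|-\sqrt L/2\bigr)_+.$$
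The last term is smaller than any power of $1/M$. Next, $\mathbb E\operatorname{av}_w|Y_2|^2=Kt(b')=o(K)$. Khintchine's inequality and $\operatorname{av}_kX=1$ give $\mathbb E|Y_1|^4=O(K^2+KM^{b'})=o(KL)$. Hence $\mathbb E\|\mathbf d\|^2=o(K)$.

Let $\tau=n\sqrt{L/m}+\sqrt{t(b)}$, which tends to zero. Set $\hat u_k=\tilde u_k$ if $t_k\le\tau$ and $|\tilde u_k|>3\tau$, and set $\hat u_k=0$ otherwise. Since $\operatorname{av}_kt_k=t(b)$, a vanishing fraction of the columns has $t_k>\tau$. They contribute $o(K)$ to the expected error.

The other columns satisfy $|\tilde u_k-u_k|\le2\tau+|d_k|$. Thus $|\hat u_k|\le3|d_k|$ when $u_k=0$, and $|\hat u_k-u_k|\le5\tau+|d_k|$ when $u_k\ne0$. On the negligible event we use $|\tilde u_k|\le M^{O(1)}$. Altogether, $\mathbb E\|\hat{\mathbf u}-\mathbf u\|^2=o(K)$.

Finally, $|R_0|\le m$ with probability tending to one. Some realization with $|R_0|\le m$ therefore has error $o(K)$, and we complete it to $m$ rows arbitrarily. ∎

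### D. Proof of Theorem 1(a) for $\nu\le\nu_*$

The difficulty here is that rare atypical bands can be much stronger than typical ones and can mask them. We first decode with these bands given as side information. We then show that the side information has so little entropy that it is unnecessary. For this second step, we run the first on a signal with $N=2K$ active bands.

By (5), we can choose $s<1$ such that $r=r(s)$ and $\ell=\Lambda'(s)$ satisfy $\kappa<r<\nu$ and $\ell>\nu-\rho$. Fix $\delta>0$ with
$$20\delta<\min\{r-\kappa,\ \nu-r,\ \ell-\nu+\rho\}.$$
Typicality will refer to this $s$ and $\delta$. Set
$$B=M^{\ell-6\delta},\qquad\eta=M^\delta\sqrt B .$$

*Step 1: The rows.* Let $k$ be typical. On the set of rows appearing in (6), $\pi_s(w,k)\le M^{r+2\delta-1}$. Hence a fraction at least $\frac12M^{-r-2\delta}$ of all rows has
$$X(w,k)\ge M^{\ell-\delta}.\tag8$$
Draw $\lceil M^{r+3\delta}\rceil$ independent uniform rows, called *centers*. By a union bound, with probability tending to one every typical $k$ has a center satisfying (8). Fix such a choice.

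The *ball* of a center $w$ is $\{w,w^0,\dots,w^{n-1}\}$. The balls contain fewer than $m$ rows in total. Let $R$ be any set of $m$ rows containing them.

*Step 2: Collisions are rare.* For a ball $\mathcal B$, put $x(k)=\min\{1,\sum_{w\in\mathcal B}X(w,k)/B\}$ if $k$ is typical, and $x(k)=0$ otherwise. We have $\min\{1,x\}\le x^s$. Lemma 1(i) and (6) therefore give, for every ball,
$$\operatorname{av}_kx(k)\le(n+1)M^{\Lambda(s)+\delta}B^{-s}\le(n+1)M^{-r+7\delta}.$$

The *load* of the ball is $\sum_{i\le N}x(k_i)$. Call the ball *crowded* if its load is at least 2. Since $0\le x\le1$, the load of a crowded ball is at most $\sum_{i\ne i'}x(k_i)x(k_{i'})$. The expected total load of all crowded balls is thus at most
$$M^{r+3\delta}K^2M^{-2r+14\delta+o(1)}\le KM^{-\delta}.\tag9$$

*Step 3: Decoding with side information.* Let $W$ be the set of pairs $(k_i,\tilde\xi_i)$ for which $k_i$ is atypical and $|\xi_i|\le n$, where $\tilde\xi_i$ is $\xi_i$ rounded to a grid of spacing $M^{-3}$. Subtract the contribution of these pairs from $y$. Outside a negligible event all $|\xi_i|\le n/2$. The atypical bands then leave a residual of at most $\sqrt B$ in each row, since $|a|\le\sqrt M$, $K\le\sqrt M$ and $B\ge M^{-2}$.

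Consider a ball that is not crowded. At most one active band has $x(k_i)=1$; call it *dominant*. On each row of the ball, the remaining typical active bands satisfy $\sum_iX(w,k_i)\le2B$. The noise variance is at most $B$. We apply Hoeffding's inequality to the signs $\varepsilon_i$, and the Gaussian tail bound to the noise. Outside a negligible event, every uncrowded ball then satisfies
$$|y(w)-\xi_ia(w,k_i)|\le\eta\qquad(w\in\mathcal B),\tag10$$
where $i$ is the dominant band. If there is none, $|y(w)|\le\eta$ on the ball.

For $|z|\le n$, let $q(z)$ be the nearest point of a translated square grid of spacing $1/n$. Let $q(z)=0$ for $|z|>n$. By averaging over translations, we can choose the grid so that $\xi$ is within $4nM^{-\delta}$ of a cell boundary with probability $O(n^2M^{-\delta})$. Define
$$P_i=(k_i,q(\xi_i)),\qquad\mathcal P=\{P_1,\dots,P_N\}.$$

The decoder examines each ball whose center has $|y(w)|\ge M^\delta\eta/2$. It looks for a pair $(k,z)$ with $|y-za(\cdot,k)|\le\eta$ throughout the ball. If such pairs exist, it chooses one and outputs $(k,q(z))$. Let $\hat{\mathcal P}$ be the set of outputs.

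An examined ball that is not crowded has a dominant band $i$, and $(k_i,\xi_i)$ fits by (10). At its center $w$,
$$|\xi_ia(w,k_i)|\ge M^\delta\eta/4.\tag11$$
Suppose that a pair $(k,z)$ with $k\ne k_i$ also fits. On the two rows $w,w^j$ given by Lemma 1(ii), the vectors $\xi_ia(\cdot,k_i)$ and $za(\cdot,k)$ are orthogonal and differ in norm by at most $2\sqrt2\,\eta$, in the sense that their difference has at most this norm. This contradicts (11). So every fitting pair has $k=k_i$, and
$$|z-\xi_i|\le2\eta/|a(w,k_i)|\le4nM^{-\delta}.$$
The output is therefore $P_i$, unless $\xi_i$ is near a cell boundary.

Conversely, let $k_i$ be typical and $|\xi_i|\ge M^{-\delta/2}$. At a center satisfying (8) we have $x(k_i)=1$ and $|\xi_ia(w,k_i)|\ge M^\delta\eta$. If this ball is not crowded, then band $i$ is dominant and the ball is examined.

It follows that each element of $\mathcal P\,\triangle\,\hat{\mathcal P}$ has one of four causes: an atypical band, an amplitude below $M^{-\delta/2}$, an amplitude near a cell boundary, or a crowded ball. Each band of the first three kinds causes $O(1)$ errors. A crowded ball causes at most one false output, and it causes at most as many misses as its load. By Lemma 2, our assumption on $\xi$, and (9),
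$$\mathbb E|\mathcal P\,\triangle\,\hat{\mathcal P}|\le KM^{-c},\qquad\mathbb E|W|\le KM^{-c}.$$

A random subset of a $G$-element set with expected size at most $A\le G/2$ has entropy at most $A\ln(eG/A)$, by subadditivity and concavity. Both sets above have ground sets of size $M^{O(1)}$, and $\hat{\mathcal P}$ is a function of $(\mathbf v,W)$. After decreasing $c$,
$$H(\mathcal P\mid\mathbf v)\le H(W)+H(\mathcal P\,\triangle\,\hat{\mathcal P})\le KM^{-c}.\tag12$$

*Step 4: Removing the side information.* Let $\mathcal F_i=(\mathbf v,P_{i+1},\dots,P_N)$. For a possible pair $\alpha$, put
$$p_{i,\alpha}=\mathbb P\bigl(\alpha\in\{P_1,\dots,P_i\}\mid\mathcal F_i\bigr).$$
Given $\mathcal F_i$, the pairs $P_1,\dots,P_i$ are distinct and exchangeable. Hence $\mathbb P(P_i=\alpha\mid\mathcal F_i)=p_{i,\alpha}/i$, and
$$H(P_i\mid\mathcal F_i)=\ln i+\frac1i\,\mathbb E\sum_\alpha p_{i,\alpha}\ln\frac1{p_{i,\alpha}} .$$
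By the chain rule, these entropies sum to $H(P_1,\dots,P_N\mid\mathbf v)=H(\mathcal P\mid\mathbf v)+\ln N!$. Consequently,
$$\sum_{i=1}^N\frac1i\,\mathbb E\sum_\alpha p_{i,\alpha}\ln\frac1{p_{i,\alpha}}=H(\mathcal P\mid\mathbf v).$$
All terms are nonnegative. By (12), some $i$ with $K<i\le2K$ satisfies $\mathbb E\sum_\alpha p_{i,\alpha}\ln(1/p_{i,\alpha})\le2KM^{-c}$.

Let $\mathcal A=\{\alpha:p_{i,\alpha}>1/2\}$. This set has at most $4K$ elements, and at most one for each location. Since $\min\{p,1-p\}\le2p\ln(1/p)$,
$$\mathbb E\bigl|\mathcal A\,\triangle\,\{P_1,\dots,P_i\}\bigr|\le4KM^{-c}.\tag13$$

We return to the original problem, which has $K$ active bands. The receiver draws $K$ further bands from the same model, numbers them $K+1,\dots,N$, and adds their contribution to its measurements. Their locations avoid the true ones except with probability at most $K^2/M\le M^{-c}$; here we use $\kappa<\nu_*<1/2$. Conditionally on this event, the data follow the model with $N$ bands exactly.

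The receiver knows $\mathcal F_i$, so it can compute $\mathcal A$. It deletes its own pairs and uses the remaining ones as the locations and values of $\hat{\mathbf u}$. By (13), the expected number of wrong or missing pairs is $O(KM^{-c})$. Each costs $O(n^2)$ in squared error, and quantization costs $O(K/n^2)$ in total. The event that locations overlap contributes $O(n^2KM^{-c})$. Therefore $\mathbb E\|\hat{\mathbf u}-\mathbf u\|^2=o(K)$. A randomized estimator cannot do better than the conditional mean, so $\operatorname{mmse}(\mathbf S)\to0$. ∎

### E. Proof of Theorem 2

Put $p_i=|\xi_i|^2/\|\mathbf u\|^2$, and write
$$\frac{\|\mathbf{\Phi u}\|^2}{\|\mathbf u\|^2}=D+D',\qquad D=\frac1m\sum_{w\in R}\sum_ip_iX(w,k_i),$$
where $D'$ collects the cross terms. We have $\mathbf{\Phi\Phi}^*=(M/m)\mathbf I$. Averaging first over the signs and then over the locations gives
$$\mathbb E|D'|^2\le\frac{2\|\mathbf\Phi^*\mathbf\Phi\|_F^2}{M(M-1)}\le\frac4m\to0.$$
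Let $D_b$ be the part of $D$ with $X\le M^b$. Given the amplitudes, its mean is $1-t(b)$, and the mean of $D-D_b$ is $t(b)$.

If $\nu+\kappa<\nu_*$, choose $b$ between these two numbers. By Markov's inequality, $\mathbb P(D\ne D_b)\le mKM^{-b}\to0$. Also $\mathbb ED_b\to0$ by (7). Thus $D\to0$ in probability.

If $\nu+\kappa>\nu_*$, again choose $b$ between them, so that $t(b)\to0$. Every row and every column of $X$ has average one. Separating the diagonal terms of $D_b^2$ therefore gives
$$\mathbb E[D_b^2\mid\xi_1,\dots,\xi_K]\le\frac{M^b}m\sum_ip_i^2+\Bigl(1-\frac1M\Bigr)^{-2}.$$
With probability tending to one, $\max_i|\xi_i|\le n$ and $\|\mathbf u\|^2\ge K/n$. Then $\sum_ip_i^2\le n^3/K$, and the right side is $1+o(1)$. Chebyshev's inequality gives $D_b\to1$, and hence $D\to1$, in probability.

Finally, let $\kappa=0$ and $\nu<\nu_*$, and take any rows. By Lemma 3 and a union bound, with probability tending to one,
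$$\frac{\|\mathbf{\Phi u}\|^2}{\|\mathbf u\|^2}\le\sum_i\|\mathbf\Phi_{k_i}\|^2\le KM^{-E(\nu)/2}\to0.\qquad∎$$
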